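# Existence and uniqueness of empirical criteria for confounders under standardization

Claude

*Autonomous unpublished manuscript*

**Summary.** A confounder is a covariate whose control reduces confounding. We determine when this property can be decided from the distribution of the observed data, without ignorability or a causal diagram. Exposure and disease are binary, the population is non-atomic and satisfies positivity conditions, and control means standardization to a continuous homogeneous mean of the covariate distributions in the two exposure groups. Confounding may be measured by any non-negative lower semicontinuous function of the two compared populations that is zero when they coincide and positive when the comparison is biased. We prove that some such measure has an exact empirical criterion if and only if the standard lies between a weighted geometric mean and the arithmetic mean with the same weight $\beta$. The exposed, unexposed and total populations qualify, but overlap and matching weights do not. The criterion is then always association with exposure. Among studies with the same normalized geometric mean population, the measure must be a strictly increasing function of the normalized Rényi divergence of order $\beta$. For the total population, $\beta$ is the prevalence of exposure. Whether a covariate is a confounder given other covariates can be decided, for some measure, if and only if the standard is exactly geometric. This is therefore possible for the exposed population and impossible for the total population.

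*Keywords:* Balancing weights; Comparability; Confounder; Counterfactual model; Rényi divergence; Standardization

## 1. Introduction

Epidemiologists have long wanted a rule that tells them from their data whether a covariate is a confounder. Miettinen and Cook (1981) proposed two requirements: the covariate should predict disease among the unexposed, and it should be associated with exposure. Geng *et al.* (2002) defined a confounder as a covariate for which standardization reduces the absolute confounding bias. Without assuming ignorability, they showed that both requirements are necessary, and that one of them fails exactly when no categorization of the covariate changes the estimate. The requirements are not sufficient (Greenland and Robins, 1986).

Later work has obtained further necessary conditions (Wang *et al.*, 2009), or has reached definite conclusions from outside knowledge, such as a causal diagram (Pearl and Paz, 2014) or a model of misclassification (Ogburn and VanderWeele, 2012). Pearl (2009), section 6.2, showed that associational criteria can fail in both directions. VanderWeele and Shpitser (2013) compared six definitions of a confounder. They observed that the definition by reduction of bias depends on the scale, and that the definitions are for the most part untestable.

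These negative findings concern particular criteria and particular ways of quantifying confounding. They leave open whether a better measure of confounding would have an exact empirical criterion, and whether the answer depends on the standard population. We settle both questions for the class of measures and standards defined in Section 2. Table 1 shows the answer for the standards in common use. Each entry 'no' applies to every measure in the class.

**Table 1.** Existence of a measure of confounding with an exact empirical criterion ($\pi$ is the prevalence of exposure)

| *Standard* | *For one covariate* | *For one covariate given others* | *Order of the divergence* |
|---|---|---|---|
| Exposed population | Yes | Yes | $1$ |
| Unexposed population | Yes | Yes | $0$ |
| Total population | Yes | No | $\pi$ |
| Overlap weights | No | No | None |
| Matching weights | No | No | None |

Divergences are already used as sensitivity parameters, with the choice of divergence left to the analyst (Jin *et al.*, 2022). It is also classical that fitting a margin reduces relative entropy (Csiszár, 1975), which gives the existence claims in the first two rows. Our contributions are the converse, that no other kind of measure has a criterion, and the classification of standards. Characterizations of divergences such as those of Baez and Fritz (2014) and Mu *et al.* (2021) assume a form of additivity, whereas we assume no additivity, convexity or data processing inequality. The strategy of recovering a function from the transformations that are possible between states is borrowed from thermodynamics (Lieb and Yngvason, 1999).

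Section 2 gives the definitions and the uniqueness theorem. Section 3 identifies the standards that admit a criterion. Section 4 treats several covariates, and Section 5 discusses the scope of the results. The theorems are proved in the appendices.

## 2. Measures of confounding and empirical criteria

Let $\Omega$ be the space of complete pre-exposure descriptions of an individual, measured or not. We take it to be a standard Borel space with a non-atomic probability measure $\lambda$, and we ignore null sets. The exposure $E$ takes values 0 and 1 and has a fixed prevalence $\pi\in(0,1)$. The potential responses $D_0$ and $D_1$ are binary functions on $\Omega$. The four values of $(D_0,D_1)$ are the response types, and each has positive measure.

A *study* is a pair $P=(P_0,P_1)$ of distributions on $\Omega$, describing the unexposed and the exposed, whose densities $p_0$ and $p_1$ are bounded away from 0 and $\infty$. Writing $P_jf$ for the mean of $f$ under $P_j$, the confounding bias is
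$$B(P)=P_1D_0-P_0D_0 .$$

A *partition* $C$ divides $\Omega$ into finitely many non-null strata $k=1,\ldots,K$. Its *table* $(a,b)$ is given by $a_k=P_0(C=k)$ and $b_k=P_1(C=k)$, so $C\perp\!\!\!\perp E$ means that $a=b$. A *covariate* is a partition in which every stratum contains all four response types. The *observed data* on $C$ are its table and the risks $r_{jk}=P_j(D_j=1\mid C=k)$.

### 2.1. Definitions

A *standard* is a continuous function $\mu$ on $(0,\infty)^2$ such that
$$\mu(tx,ty)=t\,\mu(x,y)\quad(t>0),\qquad \min(x,y)\le\mu(x,y)\le\max(x,y).$$
Standardization for $C$ produces the study $P^C$ with
$$P_j^C=\sum_k s_kP_j(\cdot\mid C=k),\qquad s_k=\frac{\mu(a_k,b_k)}{Z},\qquad Z=\sum_k\mu(a_k,b_k).$$
The exposed and unexposed standards are $\mu=y$ and $\mu=x$. The total standard, which corresponds to inverse probability weighting, is $\mu=(1-\pi)x+\pi y$. Overlap weights (Li *et al.*, 2018) and matching weights (Li and Greene, 2013) are respectively
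$$\mu=\frac{xy}{(1-\pi)x+\pi y},\qquad \mu=\frac{\min\{(1-\pi)x,\pi y\}}{\min(1-\pi,\pi)}.$$

*Definition 1.* A *measure of confounding* is a function $M$ from studies to $[0,\infty)$ such that

- (a) $M(P)=0$ if $P_0=P_1$,
- (b) $M(P)>0$ if $B(P)\ne0$, and
- (c) $M$ is lower semicontinuous in total variation.

Examples are $|B|$, the absolute bias on the log-risk or log-odds scale, the total variation and $\chi^2$ distances, and the supremum of $|\log(p_1/p_0)|$. A measure may use the disease or any other attribute of individuals.

*Definition 2.* A covariate $C$ is an *$M$-confounder* in $P$ if $M(P^C)<M(P)$.

With $M=|B|$ and the exposed standard, this is the definition of Geng *et al.* (2002).

*Definition 3.* $M$ is *decidable* if, for every covariate $C$, any two studies with the same observed data on $C$ agree on whether $C$ is an $M$-confounder.

Decidability says that a necessary and sufficient empirical criterion exists. It places no restriction on the form of that criterion.

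### 2.2. Uniqueness of the criterion

Put $\alpha(C)=\sum_k r_{0k}(b_k-a_k)$. Geng *et al.* (2002) call $C$ an irrelevant factor when $\alpha(C)=0$.

*Proposition 1.* If $M$ is decidable, every covariate with $\alpha(C)\neq0$ is an $M$-confounder.

*Proof.* We use the familiar fact that observed data cannot refute ignorability (compare Molenberghs *et al.* (2008)). In stratum $k$, take the distribution that has constant density on each response type and makes $D_0$ and $D_1$ independent with means $r_{0k}$ and $r_{1k}$. Mix these distributions with weights $a$ to form $P_0^*$, and with weights $b$ to form $P_1^*$.

The study $P^*$, which we call the *twin* of $P$, has the same observed data as $P$. Its two populations coincide after standardization, so $M(P^{*C})=0$. Since $B(P^*)=\alpha(C)\ne0$, we have $M(P^*)>0$. Thus $C$ is an $M$-confounder in $P^*$, and hence in $P$. $\square$

For $0\le\beta\le1$ put
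$$g=p_0^{1-\beta}p_1^{\beta},\qquad H=\int g\,d\lambda .$$
The distribution $G$ with density $g/H$ is the *centre* of the study. For $0<\beta<1$ define
$$I_\beta(P)=-\frac{\log H}{\beta(1-\beta)} .$$
This is the Rényi divergence of order $\beta$, divided by $\beta$. Its limits at the end points are $I_1=P_1\log(p_1/p_0)$ and $I_0=P_0\log(p_0/p_1)$. Each $I_\beta$ is lower semicontinuous, vanishes exactly when $P_0=P_1$, and satisfies Pinsker's inequality (van Erven and Harremoës, 2014). It is therefore a measure of confounding, and
$$|B(P)|\le\{I_\beta(P)/2\}^{1/2}. \tag{1}$$

We call $M$ *anonymous* if it takes the same value on any two studies that are related by a measurable relabelling of $\Omega$.

*Theorem 1.* For each standard there is a $\beta\in[0,1]$ such that every decidable measure $M$ has the following properties.

- (a) $M(P)=\psi_G\{I_\beta(P)\}$, where $G$ is the centre of $P$ and each $\psi_G$ is strictly increasing with $\psi_G(0)=0$. If $M$ is anonymous, $\psi_G$ does not depend on $G$.
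- (b) A covariate $C$ is an $M$-confounder if and only if $C\not\perp\!\!\!\perp E$.

*Proof.* See Appendix A.

*Corollary 1.* There is no standard and no measure of confounding for which Miettinen and Cook's criterion is necessary and sufficient. The same holds for the criterion that standardization changes the estimate.

*Proof.* Either criterion would make the measure decidable. A covariate with $a\ne b$ and with $r_{jk}$ constant in $k$ fails both criteria, but it would be an $M$-confounder by theorem 1. $\square$

Under the definition by $|B|$, two confounders may jointly fail to be a confounder, and a covariate may become a confounder when its categories are merged. Geng *et al.* (2002) introduced occasional confounders to deal with this. By part (b), neither phenomenon occurs among covariates when the measure is decidable.

## 3. Choice of the standard population

We first record how standardization acts on the divergences. Let $m_k=a_k^{1-\beta}b_k^\beta$, and let $H_k$ be the value of $H$ for the two conditional distributions in stratum $k$. Standardization multiplies $g$ by $s_k/m_k$ on that stratum, and
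$$H(P)=\sum_k m_kH_k,\qquad H(P^C)=\sum_k s_kH_k. \tag{2}$$
Write $I_\beta(a,b)$ for the divergence of the table. If $d_k$ is the value of $I_1$ within stratum $k$, then
$$I_1(P)=I_1(a,b)+\sum_k b_kd_k,\qquad I_1(P^C)=\sum_k s_kd_k, \tag{3}$$
and symmetrically for $I_0$. It follows that, for any $\beta\in[0,1]$,
$$I_\beta(P^C)=I_\beta(P)-I_\beta(a,b)\qquad\text{whenever } s_k\propto m_k. \tag{4}$$

### 3.1. An example

Let $\pi=\frac12$ and let $C$ be binary, with $a_1=0.6$ and $b_1=0.4$. In stratum 2 the two populations are identical. In stratum 1 they differ only in an unmeasured binary trait, whose prevalence is 0.1 among the unexposed and 0.9 among the exposed. Equations (2) and (3) give Table 2.

**Table 2.** Divergences before and after standardization

| *Standard* | $I_0$ | $I_{1/2}$ | $I_1$ |
|---|---|---|---|
| None (crude) | 1.136 | 0.974 | 0.784 |
| Exposed | 0.703 | 0.697 | 0.703 |
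| Total | 0.879 | 0.893 | 0.879 |
| Unexposed | 1.055 | 1.098 | 1.055 |

The total standard increases $I_1$, and the unexposed standard increases both $I_{1/2}$ and $I_1$. If the two populations are interchanged, the total standard increases $I_0$, and the exposed standard increases both $I_0$ and $I_{1/2}$. Each standard thus reduces just one of the three divergences in both studies.

### 3.2. Existence of a criterion

*Theorem 2.* A standard $\mu$ admits a decidable measure of confounding if and only if, for some $\beta\in[0,1]$,
$$x^{1-\beta}y^{\beta}\ \le\ \mu(x,y)\ \le\ (1-\beta)x+\beta y\qquad\text{for all }x,y>0. \tag{5}$$
In that case $\beta$ is unique, it is the order in theorem 1, and $I_\beta$ is decidable.

*Proof.* See Appendix B.

The total standard satisfies condition (5) with $\beta=\pi$. Hence inverse probability weighting for any covariate associated with exposure strictly reduces $I_\pi$, whatever has been left unmeasured. Up to an increasing transformation, $I_\pi$ is the only anonymous measure with this property.

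*Corollary 2.* No measure of confounding is decidable for overlap weights or for matching weights.

*Proof.* For both standards, $\mu(1,y)$ and $\mu(x,1)$ are bounded functions. The first inequality in condition (5) would therefore require both $\beta=0$ and $\beta=1$. $\square$

The proofs of theorem 1(a) and of the necessity of condition (5) use decidability only through proposition 1. A covariate with $\alpha(C)\ne0$ meets both of Miettinen and Cook's requirements. These two conclusions therefore also hold for any measure for which their criterion is merely sufficient.

For overlap weights, corollary 2 relies on allowing strongly confounded studies. Take $\pi=\beta=\frac12$ and write $\mu_k=\mu(a_k,b_k)$. Since $m_k$ is the geometric mean of $\mu_k$ and $(a_k+b_k)/2$, the differences $m_k-\mu_k$ are non-negative and sum to at most $(1-Z)/2$. Equation (2) then gives
$$H(P^C)-\tfrac12\ \ge\ \{H(P)-\tfrac12\}/Z .$$
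As $Z<1$ when $a\neq b$, such a covariate does reduce $I_{1/2}$ if it is known beforehand that $H>\frac12$.

## 4. Several potential confounders

### 4.1. Joint standardization

In practice we usually ask whether to add a factor $R$ when a factor $S$ is already controlled. Suppose that their cross-classification $C=(S,R)$ is a covariate. We allow $S$ to be constant.

*Definition 4.* $R$ is an *$M$-confounder given $S$* if $M(P^{C})<M(P^S)$. The measure $M$ is *conditionally decidable* if, for all such $S$ and $R$, this property depends on $P$ only through the observed data on $C$.

*Theorem 3.* A standard admits a conditionally decidable measure of confounding if and only if $\mu(x,y)=x^{1-\beta}y^\beta$ for some $\beta\in[0,1]$. In that case $I_\beta$ is conditionally decidable. For every conditionally decidable $M$, the factor $R$ is an $M$-confounder given $S$ if and only if $R\not\perp\!\!\!\perp E\mid S$.

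*Proof.* See Appendix C.

For the total population, data can thus show that adjusting is better than not adjusting, in the sense of $I_\pi$. There is no measure for which data can always tell whether adjusting for two covariates is better than adjusting for one. For the exposed population they can, and equation (4) also identifies the size of the gain. This gives a mathematical reason for the epidemiological convention of taking the exposed as the standard.

### 4.2. Successive standardization

One might try to avoid theorem 3 by weighting for one covariate at a time, recomputing the weights from the current weighted study. By theorem 2, no step increases $I_\pi$. The next result describes everything that this procedure can produce.

*Theorem 4.* Use the total standard, and let $P$ and $P'$ be studies. Then $P'$ is a total variation limit of studies obtained from $P$ by finitely many successive standardizations for partitions if and only if
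$$(p_0')^{1-\pi}(p_1')^{\pi}\ \ge\ p_0^{1-\pi}p_1^{\pi}\qquad\text{almost everywhere.}$$

*Proof.* See Appendix D.

Every decidable measure for the total standard is therefore a pointwise non-increasing functional of $g=p_0^{1-\pi}p_1^\pi$. The theorem also shows that successive weighting can change the target. The two populations can be driven to any common bounded density $q\ge g$. The causal risk difference under $q$ can take any value within $1-H$ of $\int(D_1-D_0)g\,d\lambda$, because the extra mass can be placed on any response types.

## 5. Concluding remarks

Within the class studied here, no change of scale and no refinement of Miettinen and Cook's conditions gives an exact criterion that uses the disease. A decidable measure must count every covariate associated with exposure as a confounder. This includes instruments, whose control can increase $|B|$ (Ding *et al.*, 2017). A reduction in $I_\beta$ lowers the bound (1), but it need not lower the bias itself.

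Our results concern population distributions and a binary exposure. They require a criterion to work for all studies and covariates, so substantive knowledge that restricts these may permit other criteria. They also take confounding to be a property of the two populations finally compared, as in the comparability approach. Indices that depend separately on the stratification, such as the largest imbalance within a stratum, are outside definition 1.

## Appendix A: Proof of theorem 1

Let $\Delta(P,P')=\max_j\|\log p_j-\log p_j'\|_\infty$. Write $P\leadsto P'$ if $P'$ is a $\Delta$-limit of studies obtained from $P$ by finitely many standardizations for partitions. The set of such $P'$ is closed. The relation is transitive because $P\mapsto P^C$ is $\Delta$-continuous for each fixed $C$.

*The order.* For $\theta>0$, consider the binary table with $a_1=\frac12$ and $b_1=b(\theta)=e^\theta/(1+e^\theta)$. Since $\mu$ lies between its arguments, $1\le s_1/s_2\le e^\theta$. Hence $s_1/s_2=\exp(\beta_\theta\theta)$ for some $\beta_\theta\in[0,1]$. Fix a sequence $\theta\downarrow0$ along which $\beta_\theta$ converges, and let $\beta$ be the limit.

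Suppose that $\{A,A^c\}$ has this table. Up to normalization, standardization multiplies $p_0$ and $p_1$ by
$$\exp(\beta_\theta\theta1_A)\quad\text{and}\quad\exp\{-(1-\beta_\theta)\theta1_A\}. \tag{6}$$
By equation (4), it lowers $I_{\beta_\theta}$ by a positive amount that depends only on $\theta$.

*Co-ordinates.* The studies with centre $G$ are the pairs $P[G,\ell]$ given by
$$dP_0\propto e^{-\beta\ell}dG,\qquad dP_1\propto e^{(1-\beta)\ell}dG,$$
where $\ell$ is bounded and is unique up to an additive constant. Their divergence $I_\beta$ is
$$F(\ell)=\beta^{-1}\log Ge^{-\beta\ell}+(1-\beta)^{-1}\log Ge^{(1-\beta)\ell},$$
interpreted by continuity when $\beta$ is 0 or 1. The function $F$ is smooth and convex, and it vanishes only on constants. Its derivative in the direction $h$ is $P_1h-P_0h$. For non-constant $\ell$, therefore, $F(\tau\ell)$ increases from 0 to $\infty$, with positive derivative for $\tau>0$.

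Also, $I_\gamma(P)$ is the second divided difference of $z\mapsto\log P_0(p_1/p_0)^z$ at $0,\gamma,1$. It is thus jointly continuous in $\gamma\in[0,1]$ and in $P$ with respect to $\Delta$.

*Lemma 1.* Let $P^t=P[G,\ell-th]$ with $h$ bounded. If $\delta(t)=P_1^th-P_0^th>0$ for $0\le t\le1$, then $P^0\leadsto P^1$.

*Proof.* Choose $\epsilon\in(0,1)$ and $\delta_0>0$ such that $\delta\ge\delta_0$ on $J=[-\epsilon,1]$. For $t\in J$ and $x=(x_0,x_1)$, there are unique numbers $c$ and $v$ with
$$P_j^t(c+vh)=\tfrac12+x_j\qquad(j=0,1).$$
Explicitly, $v=(x_1-x_0)/\delta(t)$ and $c+vh=\frac12+x_0+v(h-P_0^th)$. Fix $z>0$ so small that $0\le c+vh\le1$ for all $t\in J$ and $x\in[-z,z]^2$. On this range $v$ is bounded.

Given $\theta$, divide $\Omega$ into finitely many non-null cells on each of which $h$, $\log p_0^0$ and $\log p_1^0$ vary by at most $\theta$. On each cell let $\tilde h$ be constant, equal to one of the values of $h$ there. Identify each cell, under normalized $\lambda$, with a circle of length 1 that carries a pointer.

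Start from $P^0$ with $t=0$. A step consists of the following operations.

- (i) Choose $x\in[-z,z]^2$, and let $A(x)$ be the union over cells of the arcs of length $c+v\tilde h$ that begin at the pointers.
- (ii) Standardize for $\{A(x),A(x)^c\}$.
- (iii) Move each pointer to the end of its arc, and replace $t$ by $t+\theta v$.

We claim that, for small $\theta$ and as long as $t\in J$, we can choose $x$ to give the table $a_1=\frac12$, $b_1=b(\theta)$. Suppose that all previous steps had this table, and let $Q$ be the current study. Let $N(\omega)$ count the previous sets that contain $\omega$. Since the arcs were laid end to end, $N$ differs by at most 1 from the sum of their lengths. Hence $\theta N=th+\text{constant}+O(\theta)$, and expression (6) gives
$$\Delta(Q,P^t)=o(1)\qquad(\theta\to0), \tag{7}$$
uniformly in the number of steps.

On each cell, $p_j^t$ is constant up to a factor $1+O(\theta)$. Consequently $Q_j\{A(x)\}=\frac12+x_j+o(1)$, uniformly in $x$ and in the number of steps. The continuous map
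$$x\mapsto x+\big(\tfrac12,\,b(\theta)\big)-\big(Q_0\{A(x)\},\,Q_1\{A(x)\}\big)$$
therefore sends $[-z,z]^2$ into itself when $\theta$ is small. Brouwer's theorem supplies a fixed point, which proves the claim.

Every step lowers the non-negative quantity $I_{\beta_\theta}$ by the same positive amount, so $t$ leaves $J$ after finitely many steps. If it left at the lower end, then $t=-\epsilon+O(\theta)$. Since $dI_\beta(P^t)/dt=-\delta(t)$, equation (7) would give
$$I_{\beta_\theta}(Q)=I_\beta(P^{-\epsilon})+o(1)\ge I_\beta(P^0)+\epsilon\delta_0+o(1).$$
For small $\theta$ this contradicts $I_{\beta_\theta}(Q)\le I_{\beta_\theta}(P^0)=I_\beta(P^0)+o(1)$. The process therefore ends with $t=1+O(\theta)$, and $\Delta(Q,P^1)\to0$. $\square$

*Lemma 2.* If $P$ and $P'$ have the same centre and $I_\beta(P')\le I_\beta(P)$, then $P\leadsto P'$.

*Proof.* If $I_\beta(P)=0$, the studies are equal. Otherwise write them as $P[G,\ell]$ and $P[G,\ell']$. By closedness we may assume that $0<F(\ell')<F(\ell)$.

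Take a two-dimensional space of bounded functions modulo constants that contains $\ell$ and $\ell'$. Away from the origin, $F$ and the polar angle are smooth co-ordinates, and $F$ ranges over $(0,\infty)$ on every ray. Join $\ell$ to $\ell'$ by a path that is linear in these co-ordinates. The derivative of $F$ along the path is a negative constant. By uniform continuity, the derivative is also negative throughout each side of a sufficiently fine inscribed polygon. Apply lemma 1 to the sides in turn. $\square$

From here on we omit the case $\beta=0$, which follows from the arguments for $\beta=1$ with $a$ and $b$ interchanged.

*Lemma 3.* Let a partition $C$ and a table $(a,b)$ be given.

- (a) Let $0<\beta<1$. Suppose that $g$ is bounded away from 0 and $\infty$, and that $\int_{C=k}g\,d\lambda\le m_k$ for all $k$. Then some study has this table and $p_0^{1-\beta}p_1^\beta=g$.
- (b) Let $\beta=1$, and let $G$ be a centre with $G(C=k)=b_k$. Then some study has this table, centre $G$ and any prescribed within-stratum divergences $d_k\ge0$.

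In both cases, the response types may be given the same distribution within each stratum under $P_0$, $P_1$ and the centre.

*Proof.* In case (a), let $G$ have density proportional to $g$. Put $G_k=G(\cdot\mid C=k)$. As $G_k$ is non-atomic, there is a bounded non-constant $\ell_k$ on stratum $k$ that is independent of the response type under $G_k$. Use $P[G_k,\tau_k\ell_k]$ as the pair of conditional distributions. Choose $\tau_k\ge0$ to make $H_k=m_k^{-1}\int_{C=k}g\,d\lambda$ in case (a), and to make the divergence $d_k$ in case (b). $\square$

*Lemma 4.* If $M$ is decidable and $P\leadsto P'$, then $M(P')\le M(P)$.

*Proof.* By lower semicontinuity, it suffices to show that $M(P^C)\le M(P)$ for every partition $C$. If $P_0=P_1$ or $K=1$, then $P^C=P$, so assume otherwise.

For non-negative functions $u=(u_1,\ldots,u_K)$ with sum 1 and positive integrals, put
$$\alpha(u)=\sum_kP_0(D_0u_k)\left(\frac{P_1u_k}{P_0u_k}-1\right).$$
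This equals $\alpha(C)$ when the $u_k$ are the stratum indicators. The linear functionals $P_1f-P_0f$ and $\mathrm{cov}_{P_0}(f,D_0)$ are non-zero and vanish on constants. Hence both are non-zero at some $f$ with values in $[\frac14,\frac34]$. Let $u_1^*=f$ and $u_k^*=(1-f)/(K-1)$ for $k>1$. Then
$$\alpha(u^*)=\frac{(P_1f-P_0f)\,\mathrm{cov}_{P_0}(f,D_0)}{P_0f\,(1-P_0f)}\ne0 .$$
Set $u_k^t=(1-t)1_{C=k}+tu_k^*$. The function $\alpha(u^t)$ is rational in $t$ and non-zero at $t=1$, so it is non-zero for all small $t>0$.

We now use the theorem of Dvoretzky *et al.* (1951). Given finitely many integrable functions on a non-atomic space, it provides a partition $C_t$ whose indicators have the same integrals against those functions as the $u_k^t$ have. Apply it to $p_0$, $p_1$, $p_0D_0$ and the indicators of the response types and of the strata of $C$. Then $C_t$ is a covariate, $\alpha(C_t)\neq0$ and $\lambda(C_t\ne C)\le t$. Proposition 1 gives $M(P^{C_t})<M(P)$. Since $P^{C_t}\to P^C$ in total variation as $t\to0$, the result follows. $\square$

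### A.1. Proof of theorem 1

Lemmas 2 and 4 show that $M=\psi_G(I_\beta)$ with $\psi_G$ non-decreasing, and $\psi_G(0)=0$ by definition 1.

To prove strictness, fix $G$ and $0\le d'<d$. We make two standardizations that together restore the centre. For small $\eta>0$, take a binary table with $a_1=\frac12-\eta$ and $b_1\in[\frac12,\frac12+\eta]$ such that $s_1=b_2$. It exists by continuity, since $s_1+b_1\le1$ at the left end of the interval and $s_1+b_1\ge1$ at the right end. Choose a binary covariate $C$ with $G(C=1)=b_1$ that is associated with $D_0$ under $G$.

For small $\eta$, lemma 3 gives a study $P$ with this table, centre $G$, divergence $d$ and $\alpha(C)\ne0$. It also gives a study $Q$ with the same centre and divergence as $P^C$, whose table is that of $P$ with the two strata interchanged. We check the conditions of the lemma in the two cases.

- (i) If $0<\beta<1$, the stratum integrals of $g$ tend to $H/2<\frac12$ in both applications as $\eta\to0$, whereas $m_k\to\frac12$. The two standardizations together multiply $g$ by the constant $s_1s_2/(m_1m_2)$, which tends to 1.
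- (ii) If $\beta=1$, the centre of $P^C$ gives stratum 1 the required mass $s_1=b_2$. Take $d_1=d_2$ in each application. Each standardization then lowers the divergence by $I_1(a,b)$, which tends to 0, and the second restores the mass $s_2=b_1$.

In either case $Q^C$ has centre $G$, and its divergence exceeds $d'$ for small $\eta$. By lemma 4 and proposition 1,
$$\psi_G(d')\le M(Q^C)\le M(Q)=M(P^C)<M(P)=\psi_G(d).$$

Any two centres are non-atomic distributions on a standard Borel space, so a relabelling carries one to the other. It carries studies with the first centre to studies with the second, and it preserves $I_\beta$. This proves the assertion about anonymous measures and completes part (a).

For part (b), let $P^*$ be the twin of $P$. We have $M(P^{*C})=0$. By part (a), $M(P^*)>0$ exactly when $P_0^*\ne P_1^*$, that is, when $a\ne b$. Decidability transfers the conclusion to $P$. $\square$

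## Appendix B: Proof of theorem 2

Suppose that condition (5) holds. It forces $\mu(1,y)$ to have derivative $\beta$ at $y=1$. Hence $\beta$ is unique and equals the limit of $\beta_\theta$ in Appendix A.

If $a=b$, then $P^C=P$. Let $a\neq b$. When $\beta$ is 0 or 1, equation (4) gives $I_\beta(P^C)<I_\beta(P)$. When $0<\beta<1$, condition (5) gives $Z\le1$ and hence $s_k\ge m_k$. One of these inequalities is strict because $\sum m_k<1$, so equation (2) gives the same conclusion. Thus $I_\beta$ is decidable.

Conversely, let $M$ be decidable and let $\beta$ be as in theorem 1. If $0<\beta<1$, the function $g$ determines both the centre and the divergence. We may then write $M=\Psi(g)$, where $\Psi(cg)>\Psi(g)$ for constants $0<c<1$.

*Lemma 5.* Let $0<\beta<1$ and $\rho_1,\ldots,\rho_K>0$, and let $\rho_C$ denote the function equal to $\rho_k$ on stratum $k$. Suppose that, for some $\epsilon>0$, we have $\Psi(\rho_Cg)\le\Psi(g)$ for every covariate $C$ with $K$ strata and every $g$ with integral below $\epsilon$. Then $\rho_k\ge1$ for all $k$.

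*Proof.* Suppose that $\rho_1<1$, say. Choose $n\ge K$ with $c=\rho_1^{\,n-K+1}\rho_2\cdots\rho_K<1$. Arrange the strata of a covariate with $n$ strata in a circle. Merge $n-K+1$ consecutive strata to form stratum 1 of $C$, and number the rest $2,\ldots,K$. Apply the hypothesis to the $n$ rotations of this arrangement in succession, starting from a sufficiently small $g$. Every point is multiplied by $c$ in total. Hence $\Psi(cg)\le\Psi(g)$, a contradiction. $\square$

### B.1. The case $0<\beta<1$

Fix a table. By lemma 3, every $g$ with integral at most $\min_k m_k$ occurs together with this table, for any covariate with the right number of strata. Lemmas 4 and 5, with $\rho_k=s_k/m_k$, show that
$$s_k\ge m_k\quad\text{for every table and every }k. \tag{8}$$

Apply this to the first stratum of
$$a=(\epsilon x,1-\epsilon x),\qquad b=(\epsilon y,1-\epsilon y). \tag{9}$$
As $\epsilon\to0$ we have $Z\to1$, and so $\mu(x,y)\ge x^{1-\beta}y^\beta$.

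Next take $a=(\epsilon x,\frac12-\epsilon x,\frac12)$ and $b=(\epsilon y,\frac12-\epsilon y,\frac12)$. For the third stratum, inequality (8) says that $Z\le1$. Using the lower bound on $\mu$ just proved, we obtain
$$\epsilon\mu(x,y)\le\tfrac12-(\tfrac12-\epsilon x)^{1-\beta}(\tfrac12-\epsilon y)^\beta=\epsilon\{(1-\beta)x+\beta y\}+O(\epsilon^2).$$
Condition (5) follows.

### B.2. The case $\beta=1$

We must show that $\mu(x,y)=y$. If this fails, table (9) has $s\ne b$ for suitable $x$, $y$ and small $\epsilon$. Label its strata so that $s_1>b_1$, and put $\gamma=\log\{s_1b_2/(s_2b_1)\}$. Choose $d$ so large that
$$d'=(s_1/b_1)\{d-I_1(a,b)\}>d .$$

Identify $(\Omega,\lambda)$ with the unit square, with co-ordinates $(V,W)$. For $0\le t\le1$, let $G_t$ have density proportional to $\exp(\gamma1_{V<t})$. If $\ell$ is a function of $W$ alone, the divergence of $P[G_t,\ell]$ does not depend on $t$, and we choose $\ell$ to make it $d$. These studies vary continuously with $t$ in total variation. Hence $\psi_{G_t}(d)$ is lower semicontinuous in $t$ and attains its minimum at some $t$.

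Regard $V$ as a point on a circle. Let stratum 1 be the arc that begins at $t$ and has $G_t$-mass $b_1$, and let $t'$ be its other end. Lemma 3 gives a study with centre $G_t$, table $(a,b)$, $d_1=\{d-I_1(a,b)\}/b_1$ and $d_2=0$. By equation (3), its divergence is $d$ before standardization and $d'$ afterwards. The new centre is $G_{t'}$. By theorem 1 and lemma 4,
$$\psi_{G_{t'}}(d)<\psi_{G_{t'}}(d')\le\psi_{G_t}(d),$$
which contradicts the choice of $t$. $\square$

## Appendix C: Proof of theorem 3

Suppose that the standard is geometric. By equation (4), $I_\beta(P^S)-I_\beta(P^C)$ is the divergence of the table of $C$ minus that of the table of $S$. This is determined by the observed data, so $I_\beta$ is conditionally decidable.

Now let $M$ be conditionally decidable for an arbitrary standard. Taking $S$ constant shows that $M$ is decidable. Let $P^*$ be the twin of $P$ for $C=(S,R)$, so that $M(P^{*C})=0$. By theorem 1, $M(P^{*S})>0$ exactly when the two populations of $P^{*S}$ differ, that is, when $R\not\perp\!\!\!\perp E\mid S$. This proves the stated criterion.

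By theorem 2, condition (5) holds. If $\beta$ is 0 or 1, the standard is already geometric. Let $0<\beta<1$, fix $x\neq y$ in $(0,1)$, and consider the table
$$a=\left(\epsilon,\ x-\epsilon,\ \tfrac{1-x}2,\ \tfrac{1-x}2\right),\qquad b=\left(\epsilon,\ y-\epsilon,\ \tfrac{1-y}2,\ \tfrac{1-y}2\right).$$
Let $S$ merge the first two strata and also the last two. Then $R\not\perp\!\!\!\perp E\mid S$.

Let $\sigma_k$ and $\sigma_k'$ be the factors by which standardization for $S$ and for $C$, respectively, multiplies $g$ on stratum $k$. For any covariate with four strata and any $g$ with sufficiently small integral, lemma 3 gives a study with this table and geometric mean $g/\sigma_C$. The criterion yields $\Psi(g\sigma_C'/\sigma_C)<\Psi(g)$. Lemma 5 now gives $\sigma_1'\ge\sigma_1$, which reads
$$\frac1{Z_C}\ \ge\ \frac{\mu(x,y)}{Z_S\,x^{1-\beta}y^\beta}.$$
Here $Z_C$ and $Z_S$ are the two normalizing constants, and $Z_C\to Z_S$ as $\epsilon\to0$. Hence $\mu(x,y)\le x^{1-\beta}y^\beta$. With condition (5) and homogeneity, this shows that $\mu$ is geometric. $\square$

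## Appendix D: Proof of theorem 4

Here $\beta=\pi$. Let $g$ and $g'$ be the geometric means of $P$ and $P'$. A standardization multiplies the geometric mean on stratum $k$ by $\chi(b_k/a_k)$, where
$$\chi(w)=(1-\pi+\pi w)\,w^{-\pi}\ge1 .$$
Total variation convergence implies almost everywhere convergence of densities along a subsequence. The condition $g'\ge g$ is therefore necessary.

For sufficiency, lemma 2 lets us pass freely between studies with the same geometric mean. We use the following move. Let the current study have geometric mean with integral $H<1$, and let $A$ have mass $\nu\in(0,\frac12]$ under its centre. For $0<\epsilon\le\min(\frac12,1-H)$, the table $a_1=\nu$, $b_1=\nu(1+\epsilon)$ has
$$m_1\ge\nu H,\qquad m_2\ge(1-\nu)(1-\epsilon)\ge(1-\nu)H .$$
By lemma 3 we can give $\{A,A^c\}$ this table and standardize. The logarithm of the geometric mean gains $\log\chi(1+\epsilon)$ on $A$. It has a side gain of $\log\chi\{1-\nu\epsilon/(1-\nu)\}$ on $A^c$. The ratio $\{\log\chi(w)\}/(w-1)^2$ is bounded away from 0 and $\infty$ for $0<|w-1|\le\frac12$. The side gain is therefore at most $c_1\nu^2$ times the gain on $A$, where $c_1$ depends only on $\pi$.

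Assume first that $H'=\int g'\,d\lambda<1$, and write $f=\log(g'/g)$, with $0\le f\le L$. Fix $\xi\in(0,1]$ such that $e^\xi H'\le(1+H')/2$. Let $G$ be the centre of $P$. Divide $\Omega$ into sets $A_1,\ldots,A_n$ with $0<G(A_i)\le\eta$, on each of which $f$ varies by at most $\eta$. Treat the sets in turn. To $A_i$ apply finitely many moves with $\epsilon\le(1-H')/2$ whose gains on $A_i$ sum to $\inf_{A_i}f$.

While the side gains so far sum to at most $\xi$, the current geometric mean lies between $g$ and $e^\xi g'$. Then $\nu\le e^{L+1}G(A_i)$, and the next move is permitted if $\eta$ is small. The side gains, including that of the next move, sum to at most
$$c_1e^{2L+2}L\sum_iG(A_i)^2\le c_1e^{2L+2}L\eta,$$
which is below $\xi$ for small $\eta$. By induction the construction can be completed. It reaches a geometric mean $g_\eta$ with $\|\log g_\eta-\log g'\|_\infty=O(\eta)$.

Let $G_\eta$ be the corresponding centre, and write $P'=P[G',\ell']$. For $0<\tau<1$, the study $P[G',\tau\ell']$ has strictly smaller divergence than $P'$. Lemma 2 therefore gives $P\leadsto P[G_\eta,\tau\ell']$ for small $\eta$. Letting $\eta\to0$ and then $\tau\to1$ gives $P\leadsto P'$.

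Finally, let $H'=1$, so that $p_0'=p_1'=g'$. If $g=g'$, then $P=P'$. Otherwise the case just proved reaches the geometric mean $(1-\tau)g+\tau g'$ for every $\tau<1$. Lemma 2 then reaches the study whose two populations both equal the corresponding centre. These studies tend to $P'$ as $\tau\to1$. $\square$

## References

Baez, J. C. and Fritz, T. (2014) A Bayesian characterization of relative entropy. *Theory Applic. Categ.*, **29**, 422–456.

Csiszár, I. (1975) I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, **3**, 146–158.

Ding, P., VanderWeele, T. J. and Robins, J. M. (2017) Instrumental variables as bias amplifiers with general outcome and confounding. *Biometrika*, **104**, 291–302.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951) Relations among certain ranges of vector measures. *Pacif. J. Math.*, **1**, 59–74.

van Erven, T. and Harremoës, P. (2014) Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory*, **60**, 3797–3820.

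Geng, Z., Guo, J. and Fung, W.-K. (2002) Criteria for confounders in epidemiological studies. *J. R. Statist. Soc. B*, **64**, 3–15.

Greenland, S. and Robins, J. M. (1986) Identifiability, exchangeability, and epidemiological confounding. *Int. J. Epidemiol.*, **15**, 413–419.

Jin, Y., Ren, Z. and Zhou, Z. (2022) Sensitivity analysis under the f-sensitivity models: a distributional robustness perspective. *Preprint* arXiv:2203.04373.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018) Balancing covariates via propensity score weighting. *J. Am. Statist. Ass.*, **113**, 390–400.

Li, L. and Greene, T. (2013) A weighting analogue to pair matching in propensity score analysis. *Int. J. Biostatist.*, **9**, 215–234.

Lieb, E. H. and Yngvason, J. (1999) The physics and mathematics of the second law of thermodynamics. *Phys. Rep.*, **310**, 1–96.

Miettinen, O. S. and Cook, E. F. (1981) Confounding: essence and detection. *Am. J. Epidemiol.*, **114**, 593–603.

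Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008) Every missingness not at random model has a missingness at random counterpart with equal fit. *J. R. Statist. Soc. B*, **70**, 371–388.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021) From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, **89**, 475–506.

Ogburn, E. L. and VanderWeele, T. J. (2012) On the nondifferential misclassification of a binary confounder. *Epidemiology*, **23**, 433–439.

Pearl, J. (2009) *Causality: Models, Reasoning, and Inference*, 2nd edn. Cambridge: Cambridge University Press.

Pearl, J. and Paz, A. (2014) Confounding equivalence in causal inference. *J. Causal Inf.*, **2**, 75–93.

VanderWeele, T. J. and Shpitser, I. (2013) On the definition of a confounder. *Ann. Statist.*, **41**, 196–220.

Wang, X., Geng, Z., Chen, H. and Xie, X. (2009) Detecting multiple confounders. *J. Statist. Planng Inf.*, **139**, 1073–1081.
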